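\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\BD}{\mathcal{BD}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{On the universality of boundary relations up to a delay.}
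\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which contraction semigroups are generated by a fixed block operator matrix $\left(\begin{smallmatrix}0&D\\G&0\end{smallmatrix}\right)$ as its maximal monotone boundary relation varies. We work in separable Hilbert spaces and modulo the kernel of the minimal operator. Assume that the system is exponentially stabilizable and that one of its two boundary data spaces is not closed in the ambient space. We prove that every contraction semigroup, once equipped with delay lines of a fixed length, is then unitarily equivalent to the semigroup of a linear maximal monotone boundary relation. If neither boundary data space is closed, every reciprocal contraction semigroup arises in this way from a selfadjoint relation, that is, within the class of Staffans and Weiss. On bounded Lipschitz domains, the first result applies to the wave equation in dimension at least two, and both results apply to Maxwell's equations.
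\end{abstract}

\noindent{\footnotesize\textbf{Mathematics subject classification 2020:} 47B44, 47D06, 47A20, 35L50, 93B28}

\section{Introduction}

Acoustic and electromagnetic waves are governed by operator matrices
\[
\begin{pmatrix}0&D\\G&0\end{pmatrix}
\]
on a Hilbert space $E\oplus H$, where $G=\grad$, $D=\dive$ in the first case and $G=\curl$, $D=-\curl$ in the second. Trostorff \cite{T14} showed that the maximal monotone restrictions $A_h$ of such a matrix correspond to the maximal monotone relations $h$ on a boundary data space $\BD(G)$. In \cite{T15} he proved that $h$ is selfadjoint exactly when $A_h$ has the form $\left(\begin{smallmatrix}K^\diamond K&-L^\diamond\\L&0\end{smallmatrix}\right)$ with a realization $L$ of $G$ and an abstract trace operator $K$. This form was introduced by Staffans and Weiss \cite{SW} and applied to Maxwell's equations in \cite{WS}. These results identify the boundary conditions which generate contraction semigroups. They leave open which semigroups are obtained, and how much is lost by requiring $h$ to be selfadjoint.

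We answer the first question up to a delay. To a linear maximal monotone operator $B$ we attach an operator $B_\tau$ by keeping the incoming and outgoing waves of a unitary dilation of $e^{-tB}$ for the time $\tau$. This preserves the spectrum, and it delays the decay of the semigroup by at most $2\tau$. Assume that the given system can be stabilized exponentially, and that $\BD(G)$ is not closed in $E$ or $\BD(D)$ is not closed in $H$. Our main result, Theorem \ref{thm:main}, provides one $\tau>0$ such that for \emph{every} $B$ on a separable Hilbert space, $B_\tau$ is unitarily equivalent to some $A_h$ with $h$ linear and maximal monotone. Here the kernel of the minimal operator, on which no boundary condition acts, is split off. If neither boundary data space is closed, then $h$ can be chosen selfadjoint whenever $B$ is reciprocal, that is, $B^*=J_ZBJ_Z$ for a selfadjoint unitary $J_Z$.

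Thus, up to a fixed delay, the wave equation on a single bounded Lipschitz domain of dimension at least two models all contraction semigroups on separable Hilbert spaces. Only the boundary condition varies, and it is passive and has no memory. Its possible spectra are exactly the closed subsets of the closed right half-plane. Moreover, every linear passive boundary condition with memory is a weak limit of memoryless ones, uniformly in time. For Maxwell's equations on such a domain in $\mathbb R^3$, the selfadjoint relations model the entire Staffans--Weiss class, again up to the delay. For the wave equation they do not (Proposition \ref{prop:acoustic}). Some delay is necessary (Remark \ref{rem:sharp}). Our relations come from an infinite iteration; they are not explicit, and we do not claim that they are local.

Other parametrizations of dissipative boundary conditions are given in \cite{EK,PT}. The closest earlier work on the inverse problem that we know of is the inverse spectral theory of selfadjoint extensions. Albeverio, Brasche and Neidhardt \cite{ABN} prescribe spectral properties inside a gap of a symmetric operator with infinite deficiency indices; see \cite{BK} for a survey of differential operators with prescribed spectra. For dissipative acoustic problems, Karabash \cite{K} showed that the resolvent is compact exactly when the impedance operator is compact between the trace spaces. Our operators never have compact resolvent. The classical models of \cite{LP,SNF} represent a semigroup on a subspace adapted to it, whereas here the space and the differential expression are given in advance.

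The proof uses these dilations, multipliers in the sense of Morawetz \cite{M}, and Russell's passage from stabilizability to controllability \cite{R}. The successive small rotations in Proposition \ref{prop:step} are in the spirit of Berg's gradual exchange \cite{B}, and the result resembles Voiculescu's absorption theorem \cite{V}. The equivalence obtained here is exact.

Section 2 collects the facts on boundary relations and defines $B_\tau$. In Section 3 we state and prove the main theorem. Section 4 contains its consequences and the two examples.

All Hilbert spaces are complex and separable. Inner products $\ip{\cdot}{\cdot}$ are linear in the second argument, norms of vectors are written $|\cdot|$, and $\Pi_M$ is the orthogonal projection onto $M$. Maximality of a monotone operator is meant among relations. Thus a linear operator $B$ is maximal monotone if and only if $-B$ generates a contraction semigroup.

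\section{Preliminaries}

\subsection{Boundary data spaces and boundary relations}

Fix densely defined closed linear operators $G_0$ from $E$ to $H$ and $D_0$ from $H$ to $E$ with $G_0\subseteq G:=-D_0^*$, and put $D:=-G_0^*$. Let
\[
A_{\min}:=\begin{pmatrix}0&D_0\\G_0&0\end{pmatrix},\qquad
A_{\max}:=\begin{pmatrix}0&D\\G&0\end{pmatrix}=-A_{\min}^*.
\]
The \emph{boundary data spaces} $\BD(G)=\ker(1-DG)$ and $\BD(D)=\ker(1-GD)$ are the orthogonal complements of $\dom(G_0)$ in $\dom(G)$ and of $\dom(D_0)$ in $\dom(D)$ for the graph inner products. We write $\pi_G,\pi_D$ for the corresponding projections. The operator $D$ maps $\BD(D)$ unitarily onto $\BD(G)$, see \cite[Section 2.2]{T15}, and
\begin{equation}\label{eq:green}
\ip{Gu}{w}+\ip{u}{Dw}=\ip{\pi_Gu}{D\pi_Dw}_{\BD(G)}\qquad(u\in\dom(G),\ w\in\dom(D)).
\end{equation}
Indeed, both sides vanish if $u\in\dom(G_0)$ or $w\in\dom(D_0)$, and they agree on $\BD(G)\times\BD(D)$. For $h\subseteq\BD(G)\oplus\BD(G)$ let $A_h$ be the restriction of $A_{\max}$ to the pairs $(u,w)$ with $(\pi_Gu,D\pi_Dw)\in h$.

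\begin{thm}[{\cite[Theorem 3.1]{T14}, \cite[Theorem 3.2]{T15}}]\label{thm:T}
Let $A\subseteq A_{\max}$, possibly nonlinear.
\begin{enumerate}[(a)]
\item $A$ is maximal monotone if and only if $A=A_h$ with $h$ maximal monotone.
\item $A=A_h$ with $h$ maximal monotone and selfadjoint if and only if
\[
\dom(A)=\{(u,w)\in E_0\times H\,|\,K^\diamond Ku-L^\diamond w\in E\}
\]
for a Hilbert space $U_0$ and a closed operator $\binom LK:E_0\subseteq E\to H\oplus U_0$ with $G_0\subseteq L\subseteq G$ and $K|_{\dom(G_0)}=0$. Here $E_0$ carries the graph norm, and $L^\diamond,K^\diamond$ are the dual operators with values in $E_0'\supseteq E$.
\end{enumerate}
\end{thm}

The elements of $\ker A_{\min}$ are not affected by any boundary condition. We therefore work in
\[
X:=(\ker A_{\min})^\perp=\overline{\ran D}\oplus\overline{\ran G}.
\]
With respect to $\ker A_{\min}\oplus X$ we have
\[
A_{\min}=0\oplus S,\qquad A_{\max}=0\oplus(-S^*),\qquad A_h=0\oplus S_h,
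\]
where $S$ is densely defined, closed and skew-symmetric in $X$. The operator $J(u,w):=(u,-w)$ leaves $X$ invariant, and $JSJ=-S$.

\begin{defn}
A linear maximal monotone operator $B$ in a Hilbert space $Z$ is \emph{reciprocal} if $B^*=J_ZBJ_Z$ for a selfadjoint unitary $J_Z\in L(Z)$.
\end{defn}

\begin{rem}\label{rem:rec}
The adjoint of a linear maximal monotone relation is monotone \cite[Remark 2.3]{T15}. Hence $B^*=J_ZBJ_Z$ holds as soon as $J_ZB$ is symmetric, because $B^*$ then extends the maximal monotone operator $J_ZBJ_Z$. In particular, every Staffans--Weiss operator $\left(\begin{smallmatrix}K^\diamond K&-L^\diamond\\L&0\end{smallmatrix}\right)$, with an arbitrary densely defined closed $\binom LK$ and the domain above, is reciprocal. It is maximal monotone by \cite[Theorem 1.4]{SW}, and multiplication by $J$ makes it symmetric.
\end{rem}

\begin{lem}\label{lem:h}
\begin{enumerate}[(a)]
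\item Every maximal monotone $A\subseteq-S^*$ equals $S_h$ for a maximal monotone $h$, which is linear if $A$ is.
\item A linear maximal monotone $h$ is selfadjoint if and only if $S_h^*=JS_hJ$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Theorem \ref{thm:T}(a) to $0\oplus A$. The map $(u,w)\mapsto(\pi_Gu,D\pi_Dw)$ is linear and onto, so $h$ is the image of $\dom(A_h)$.

(b) Let $z,z'\in\dom(A_h)$ have boundary data $(x,y),(x',y')\in h$. By \eqref{eq:green},
\[
\ip{JA_hz}{z'}-\ip{z}{JA_hz'}=\ip{y}{x'}_{\BD(G)}-\ip{x}{y'}_{\BD(G)}.
\]
So $JS_h$ is symmetric if and only if $h\subseteq h^*$. By Remark \ref{rem:rec}, the first condition means $S_h^*=JS_hJ$ and the second means $h=h^*$.
\end{proof}

\subsection{Contraction semigroups with delay lines}

Let $B$ be linear and maximal monotone in $Z$, where $Z=\{0\}$ is allowed, and put $T(t):=e^{-tB}$. By Sz.-Nagy's theorem \cite[Section I.8]{SNF} there is a skew-selfadjoint operator $P_B$ in a Hilbert space $\cH_B\supseteq Z$ such that $T(t)=\Pi_Ze^{-tP_B}|_Z$ for $t\ge0$ and the vectors $e^{-tP_B}z$ with $t\in\mathbb R$, $z\in Z$ are total in $\cH_B$. We add countably many idle channels and set
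\[
\cH:=\cH_B\oplus L_2(\mathbb R;\ell_2),\qquad P:=P_B\oplus\partial,\qquad U(t):=e^{-tP},
\]
where $\partial$ is the derivative. Put
\begin{align*}
\cH_+&:=\overline{\lin}\{U(t)z-T(t)z\,|\,t\ge0,\ z\in Z\}\oplus L_2(0,\infty;\ell_2),\\
\cH_-&:=\overline{\lin}\{U(-t)z-T(t)^*z\,|\,t\ge0,\ z\in Z\}\oplus L_2(-\infty,0;\ell_2).
\end{align*}
The semigroup law gives $\cH=\cH_-\oplus Z\oplus\cH_+$ and $U(\pm t)\cH_\pm\subseteq\cH_\pm$ for $t\ge0$.

\begin{defn}
For $\tau>0$ let
\[
Z_\tau:=\cH\ominus\bigl(U(-\tau)\cH_-\oplus U(\tau)\cH_+\bigr),\qquad
T_\tau(t):=\Pi_{Z_\tau}U(t)|_{Z_\tau}\quad(t\ge0).
\]
\end{defn}

This is the construction of Lax and Phillips \cite{LP}. For $z\in Z$, $k\in Z_\tau$ and $t\ge0$ we have
\begin{equation}\label{eq:LP}
U(t)z\in T(t)z+\cH_+,\qquad U(t)k\in T_\tau(t)k+U(\tau)\cH_+.
\end{equation}
Hence $T_\tau$ is a contraction semigroup. We write $T_\tau(t)=e^{-tB_\tau}$ and call $B_\tau$ \emph{the operator $B$ with delay lines of length $\tau$}. Note that $Z\subseteq Z_\tau$ and $T(t)=\Pi_ZT_\tau(t)|_Z$. The next lemma shows how little the delay lines change.

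\begin{lem}\label{lem:delay}
There are contractions $\Phi:Z_\tau\to Z$ and $\Psi:Z\to Z_\tau$ with
\[
\Phi T_\tau(t)=T(t)\Phi,\quad T_\tau(t)\Psi=\Psi T(t),\quad \Phi\Psi=T(2\tau),\quad \Psi\Phi=T_\tau(2\tau).
\]
Consequently $\sigma(B_\tau)=\sigma(B)$ and $\|T_\tau(t+2\tau)\|\le\|T(t)\|\le\|T_\tau(t)\|$ for $t\ge0$.
\end{lem}

\begin{proof}
We have $U(\tau)Z_\tau\subseteq Z\oplus\cH_+$ and $U(\tau)Z\subseteq Z_\tau$. For $\Phi:=\Pi_ZU(\tau)|_{Z_\tau}$ and $\Psi:=U(\tau)|_Z$, the four identities follow from \eqref{eq:LP}. They give $T_\tau(t+2\tau)=\Psi T(t)\Phi$, which proves the first norm estimate. The second holds because $T(t)$ is a compression of $T_\tau(t)$. If $\lambda\notin\sigma(B)$, then
\[
\int_0^{2\tau}e^{\lambda t}T_\tau(t)\,dt+e^{2\tau\lambda}\Psi(B-\lambda)^{-1}\Phi
\]
is a two-sided inverse of $B_\tau-\lambda$. The roles of $B$ and $B_\tau$ can be exchanged.
\end{proof}

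\section{Main result}

\begin{hyp}
We say that the hypothesis holds if $\BD(G)$ is not closed in $E$ or $\BD(D)$ is not closed in $H$.
\end{hyp}

It holds, for instance, if $\BD(G)$ is infinite-dimensional and $\dom(G)$ embeds compactly into $E$. We call a selfadjoint $\Xi\in L(X)$ a \emph{multiplier} for $S$ if
\[
2\Re\ip{Sx}{\Xi x}\ge|x|^2\qquad(x\in\dom(S)).
\]

\begin{thm}\label{thm:main}
Under the hypothesis, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $S$ has an extension $\tilde A$, in a Hilbert space containing $X$ as a closed subspace, such that $-\tilde A$ generates an exponentially stable $C_0$-semigroup.
\item $S$ has a multiplier.
\item There is $\tau>0$ with the following property. For every linear maximal monotone operator $B$ in a separable Hilbert space $Z$, there are a linear maximal monotone relation $h$ on $\BD(G)$ and a unitary $V:X\to Z_\tau$ such that $S_h=V^*B_\tau V$.
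\end{enumerate}
If $\Xi$ is a multiplier, then (iii) holds for every $\tau\ge1000\|\Xi\|$. For these $\tau$, each of the following refinements holds.
\begin{enumerate}[(a)]
\item If neither $\BD(G)\subseteq E$ nor $\BD(D)\subseteq H$ is closed and $B$ is reciprocal, then $h$ can be chosen selfadjoint.
\item Let $X$ be a closed subspace of $Z$ and $S\subseteq B$. Given a finite-dimensional $F\subseteq X$ and $\varepsilon>0$, one can choose $h$ and $V$ with $|Vx-x|\le\varepsilon|x|$ for $x\in F$.
\end{enumerate}
\end{thm}

Statement (i) holds if some linear boundary relation, or some linear dynamic boundary controller, stabilizes the system exponentially. We first settle the two short implications.

\begin{proof}[Proof of (iii)$\Rightarrow$(i)$\Rightarrow$(ii)]
For $Z=\{0\}$ we have $T_\tau(2\tau)=0$. So (iii) provides an extension $S_h\supseteq S$ as in (i). Given (i), define $\Xi$ by
\[
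\ip{y}{\Xi x}:=\int_0^\infty\ip{e^{-t\tilde A}y}{e^{-t\tilde A}x}\,dt\qquad(x,y\in X).
\]
Then $2\Re\ip{Sx}{\Xi x}=-\int_0^\infty\frac{d}{dt}|e^{-t\tilde A}x|^2\,dt=|x|^2$ for $x\in\dom(S)$.
\end{proof}

\begin{rem}\label{rem:sharp}
If (iii) holds for $\tau$, this proof gives $0\le\Xi\le2\tau$. Then $\Xi-\tau$ is a multiplier of norm at most $\tau$. The infimum of the norms of all multipliers is positive, since $|x|\le2\|\Xi\||Sx|$ on $\dom(S)$. Thus the delay cannot be arbitrarily small, and our bound for it is optimal up to the absolute constant.

The hypothesis cannot be dropped either. The wave equation on a bounded interval satisfies (i), but there every linear maximal monotone $S_h$ has compact resolvent, and no $B_\tau$ has.
\end{rem}

We turn to (ii)$\Rightarrow$(iii). From now on we assume the hypothesis and fix a multiplier $\Xi$, the number $\kappa:=\|\Xi\|$, a delay $\tau\ge1000\kappa$ and an operator $B$. By the \emph{reciprocal case} we mean the situation of (a).

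\begin{defn}
A closed subspace $\cK\subseteq\cH$ is a \emph{window} if it has an orthogonal decomposition $\cK=\cK^+\oplus\cK^-$ with $U(\pm t)\cK^\pm\subseteq\cK$ for $0\le t\le\tau$. An operator $V\in L(X,\cK)$ has the \emph{defect} $N\in L(X,\cK)$ if
\[
Vx\in\dom(P)\quad\text{and}\quad PVx-VSx=Nx\qquad(x\in\dom(S)).
\]
If $N=0$, we call $V$ an \emph{intertwiner}.
\end{defn}

Our aim is a unitary intertwiner $X\to Z_\tau$. Since $P$ is closed, strong limits of intertwiners are intertwiners.

The space $Z_\tau$ is a window, with $\cK^-=Z_\tau\cap\cH_+$ and $\cK^+=Z_\tau\cap\cH_+^\perp$. Indeed, for $0\le t\le\tau$ the space $U(t)\cK^+$ is orthogonal to $U(t)\cH_+\supseteq U(\tau)\cH_+$ and to $U(t-\tau)\cH_-\supseteq U(-\tau)\cH_-$. The space $\cK^-$ is treated likewise, using $\cK^-\perp\cH_-$. In the same way, $\cK_0:=Z_\tau\cap\cH_B$ and the spaces $L_2(-\tau,\tau;M)$ with closed $M\subseteq\ell_2$ are windows, and so are orthogonal sums of windows.

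Split $\ell_2=\bigoplus_{m\ge1}(M_m'\oplus M_m'')$ into infinite-dimensional subspaces and put
\[
\cL_m:=L_2(-\tau,\tau;M_m'\oplus M_m''),\qquad \cK_m:=\cK_0\oplus\cL_1\oplus\dots\oplus\cL_m.
\]
The union of the windows $\cK_m$ is dense in $Z_\tau$.

In the reciprocal case we define a selfadjoint unitary $\cJ$ on $\cH$ as follows. On $\cH_B$ let $\cJ U(t)z:=U(-t)J_Zz$ for $z\in Z$, $t\in\mathbb R$. This preserves inner products, because $J_ZT(t)J_Z=T(t)^*$. On $L_2(\mathbb R;\ell_2)$ let $(\cJ f)(s):=\omega f(-s)$, where $\omega$ is a selfadjoint unitary exchanging $M_m'$ and $M_m''$ for all $m$. Then
\[
\cJ P\cJ=-P,\qquad\cJ\cH_\pm=\cH_\mp,\qquad\cJ\cK_m=\cK_m,\qquad \cJ B_\tau\cJ=B_\tau^*.
\]
If $V$ is an intertwiner, so is $V^\sharp:=\cJ VJ$. We call $V$ \emph{even} if $V^\sharp=V$. A vector has \emph{parity} $\pm1$ if $J$, respectively $\cJ$, acts on it as $\pm1$.

The first two lemmas show that defects can be removed without leaving a window.

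\begin{lem}\label{lem:control}
Let $\ell:=6\kappa$. There are strongly continuous $C_\pm:[0,\ell]\to L(X)$ with $C_\pm(0)=1$, $C_\pm(\ell)=0$, $\|C_\pm(t)\|\le5$ and
\[
\tfrac{d}{dt}C_\pm(t)x=\pm C_\pm(t)Sx\qquad(x\in\dom(S)).
\]
\end{lem}

\begin{proof}
The inner products $[x|y]_\pm:=\ip{x}{(2\kappa\mp\Xi)y}$ satisfy $\kappa|x|^2\le[x|x]_\pm\le3\kappa|x|^2$, and
\[
\Re[x|{\mp S}x]_\pm=\Re\ip{\Xi x}{Sx}\ge\tfrac12|x|^2\ge\ell^{-1}[x|x]_\pm\qquad(x\in\dom(S)).
\]
Every densely defined linear monotone operator extends to a linear maximal monotone operator \cite{Ph}. We apply this to $\mp S-\ell^{-1}$ in $(X,[\cdot|\cdot]_\pm)$. It yields $C_0$-semigroups $\Gamma_\pm$ with $\|\Gamma_\pm(t)\|\le\sqrt3e^{-t/\ell}$ in the original norm and $\frac{d}{dt}\Gamma_\pm(t)x=\pm\Gamma_\pm(t)Sx$ for $x\in\dom(S)$. As $\theta:=\sqrt3/e<1$, we may set
\[
C_\pm(t):=\bigl(1-\Gamma_\pm(\ell)\Gamma_\mp(\ell)\bigr)^{-1}\bigl(\Gamma_\pm(t)-\Gamma_\pm(\ell)\Gamma_\mp(\ell-t)\bigr).
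\]
Its norm is at most $\sqrt3(1+\theta)/(1-\theta^2)<5$. The other properties follow from the formula.
\end{proof}

\begin{lem}\label{lem:correct}
Let $\cK$ be a window and let $V\in L(X,\cK)$ have the defect $N\in L(X,\cK)$. Then there is an intertwiner $V'\in L(X,\cK)$ with $\|V'-V\|\le60\kappa\|N\|$.
\end{lem}

\begin{proof}
Put $N_\pm:=\Pi_{\cK^\pm}N$ and
\[
Y_\pm x:=\int_0^\ell U(\pm t)N_\pm C_\pm(t)x\,dt.
\]
Since $\ell\le\tau$, these operators take values in $\cK$. Moreover $\|Y_\pm\|\le30\kappa\|N\|$. For $x\in\dom(S)$ and $\psi\in\dom(P)$, integrating the derivative of $t\mapsto\ip{U(\mp t)\psi}{N_\pm C_\pm(t)x}$ over $[0,\ell]$ gives
\[
-\ip{\psi}{N_\pm x}=\pm\ip{P\psi}{Y_\pm x}\pm\ip{\psi}{Y_\pm Sx}.
\]
As $P^*=-P$, the operator $Y_\pm$ has the defect $\pm N_\pm$. Take $V':=V-Y_++Y_-$.
\end{proof}

Passivity requires intertwiners which preserve the energy exactly. To restore this property after a correction, we factorize conserved quadratic forms. Let $\cT$ be the real vector space of all selfadjoint $Q\in L(X)$ with $\Re\ip{Sx}{Qx}=0$ for $x\in\dom(S)$. It contains $1$, and it contains $V^*V$ for every intertwiner $V$.

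\begin{lem}\label{lem:factor}
Let $Q\in\cT$ and $c>0$ with $\|Q-c\|<c/2$, and let $m\ge1$. Then $Q=W^*W$ for an intertwiner $W:X\to\cL_m$. In the reciprocal case, $W$ can be chosen even if $JQJ=Q$.
\end{lem}

\begin{proof}
We start with an approximate factorization. Let $Q'\in\cT$ be positive and invertible, and let $M\subseteq\ell_2$ be closed and infinite-dimensional. We claim that there is an intertwiner $W':X\to L_2(-\tau,\tau;M)$ with
\begin{equation}\label{eq:approx}
\|W'^*W'-Q'\|\le\tfrac14\|Q'\|.
\end{equation}
Let $X'$ be $X$ with the inner product $\ip{\cdot}{Q'\cdot}$. Then $S$ is skew-symmetric in $X'$. The operator $S\oplus(-S)$ has equal deficiency indices, so it has a skew-selfadjoint extension $\tilde S$ in $X'\oplus X'$. We identify this space with a subspace of $M$. Let $\chi(s):=\tau^{-1/2}\cos\frac{\pi s}{2\tau}$ for $|s|\le\tau$ and $\chi(s):=0$ otherwise, and put
\[
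(Vx)(s):=\chi(s)e^{s\tilde S}(x,0).
\]
Then $V^*V=Q'$. The operator $V$ has the defect $x\mapsto\chi'(\cdot)e^{\cdot\,\tilde S}(x,0)$, whose norm is $\frac{\pi}{2\tau}\|Q'\|^{1/2}$. Lemma \ref{lem:correct} gives an intertwiner $W'$ with
\[
\|W'-V\|\le\frac{30\pi\kappa}{\tau}\|Q'\|^{1/2}\le\frac1{10}\|Q'\|^{1/2},
\]
and \eqref{eq:approx} follows.

Now put $Q_0:=Q$ and $c_k:=2^{-k}c$. Suppose that $Q_k\in\cT$ and $\|Q_k-c_k\|<c_k/2$. Then $Q':=Q_k-c_{k+1}$ is positive and invertible, and $\|Q'\|<c_k$. Choose $W_k$ for $Q'$ as in \eqref{eq:approx}, and set $Q_{k+1}:=Q_k-W_k^*W_k\in\cT$. Then $\|Q_{k+1}-c_{k+1}\|<c_{k+1}/2$, so the recursion continues. For different $k$ we use mutually orthogonal subspaces $M$ of $M_m'$. Since $\|W_k\|^2\le\frac54c_k$, the series $W:=\sum_kW_k$ converges in norm, and $W^*W=\sum_kW_k^*W_k=Q$.

In the reciprocal case, $W$ and $W^\sharp$ have orthogonal ranges in $\cL_m$. If $JQJ=Q$, we may therefore replace $W$ by $2^{-1/2}(W+W^\sharp)$.
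\end{proof}

The hypothesis enters only through the next lemma. It says that every vector of a window can be coupled to a suitable mode of the boundary data.

\begin{lem}\label{lem:rankone}
Let $g\in\cK_m$, let $F\subseteq X$ be finite-dimensional and let $\varepsilon>0$. Then there are a unit vector $e\perp F$ and an intertwiner $Y:X\to\cK_m$ with $\|Y-\ip{e}{\cdot}g\|\le\varepsilon$. In the reciprocal case, if $g$ has a parity, then $e$ can be chosen with the same parity and $Y$ even.
\end{lem}

\begin{proof}
If $\BD(G)$ is not closed in $E$, the graph norm and the norm of $E$ are not equivalent on it. So there are $u_j\in\BD(G)$ with $|Gu_j|=1$ and $u_j\to0$ in $E$. Put $r_j:=(u_j,0)$ and $e_j:=(0,Gu_j)$. If $\BD(D)$ is not closed in $H$, we obtain in the same way $r_j:=(0,w_j)$ and $e_j:=(Dw_j,0)$ with $w_j\in\BD(D)$. In both cases
\[
|e_j|=1,\qquad r_j\to0,\qquad A_{\max}r_j=e_j,\qquad A_{\max}e_j=r_j.
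\]
Hence $e_j,r_j\in X$, and
\begin{equation}\label{eq:modes}
\ip{e_j}{Sx}=-\ip{r_j}{x},\qquad\ip{r_j}{Sx}=-\ip{e_j}{x}\qquad(x\in\dom(S)).
\end{equation}
The second identity shows that $e_j\to0$ weakly.

Write $g=g^++g^-$ according to the decomposition of the window $\cK_m$, and put
\[
\tilde g:=\int_0^\tau\varphi(t)\bigl(U(t)g^++U(-t)g^-\bigr)\,dt.
\]
Here $\varphi\in C_c^\infty(0,\tau)$ is nonnegative with integral one, and it is supported so close to $0$ that $|\tilde g-g|\le\varepsilon/2$. Then $\tilde g\in\dom(P^2)$ and $\tilde g,P\tilde g,P^2\tilde g\in\cK_m$. By \eqref{eq:modes}, the operator
\[
\ip{e_j}{\cdot}\tilde g-\ip{r_j}{\cdot}P\tilde g
\quad\text{has the defect}\quad
\ip{r_j}{\cdot}(\tilde g-P^2\tilde g).
\]
Since $r_j\to0$, Lemma \ref{lem:correct} gives intertwiners $Y_j:X\to\cK_m$ with $\|Y_j-\ip{e_j}{\cdot}\tilde g\|\to0$. Let $e_j'$ be the normalized projection of $e_j$ onto $(F+JF)^\perp$. By weak convergence, $|e_j'-e_j|\to0$. So $e:=e_j'$ and $Y:=Y_j$ work for large $j$.

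In the reciprocal case both sequences $(e_j)$ are available, and their parities are $-1$ and $+1$. We take the one with the parity of $g$. Then $e$ has this parity as well, and $\ip{e}{\cdot}g$ is even. Thus we may replace $Y$ by $\frac12(Y+Y^\sharp)$.
\end{proof}

We can now move a given vector almost into the range of an isometric intertwiner. In Lemma \ref{lem:rankone} the vector $g$ has to be fixed before $e$, so we cannot exchange $Ve$ for the missing vector in one step. We use many small rotations instead.

\begin{prop}\label{prop:step}
Let $V:X\to\cK_m$ be an isometric intertwiner, $y\in\cK_m$ a unit vector, $F\subseteq X$ finite-dimensional and $\varepsilon>0$. Then there are an isometric intertwiner $V':X\to\cK_{m+1}$ and $z\in X$ with $|z|\le1$ such that
\[
|V'z-y|\le\varepsilon,\qquad|V'x-Vx|\le\varepsilon|x|\quad(x\in F).
\]
In the reciprocal case, if $V$ is even and $y$ has a parity, then $V'$ can be chosen even.
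\end{prop}

\begin{proof}
We may assume $y\notin\ran V$. Write $y=Vx_0+\beta g_0$ with $x_0:=V^*y$, $\beta>0$ and a unit vector $g_0\perp\ran V$. Then $|x_0|^2+\beta^2=1$. Enlarge $F$ so that $x_0\in F$. Choose $0<b\le\min\{1/2,\varepsilon/7\}$, put $a:=\sqrt{1-b^2}$, and choose $n$ with $a^n\le b$.

For $j=1,\dots,n$ we successively choose, by Lemma \ref{lem:rankone}, a unit vector $e_j$ orthogonal to $F$ and to $e_1,\dots,e_{j-1}$, together with an intertwiner $Y_j:X\to\cK_m$, such that
\[
\|Y_j-\ip{e_j}{\cdot}g_{j-1}\|\le\frac{b}{8n},
\]
and we then set $g_j:=ag_{j-1}-bVe_j$. Define
\[
R:=aV+b\sum_{j=1}^n\ip{e_j}{\cdot}g_{j-1},\qquad \tilde R:=aV+b\sum_{j=1}^nY_j.
\]
Thus $\tilde R$ is an intertwiner and $\|\tilde R-R\|\le b^2/8$.

We have $Re_j=aVe_j+bg_{j-1}$. So the pair $(Re_j,g_j)$ arises from $(Ve_j,g_{j-1})$ by a rotation. By induction, $Re_1,\dots,Re_j,g_j$ is an orthonormal basis of $\lin\{g_0,Ve_1,\dots,Ve_j\}$. If $x\perp e_1,\dots,e_n$, then $Rx=aVx$ is orthogonal to all these spaces. Therefore
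\[
1-b^2\le R^*R\le1,\qquad\|\tilde R^*\tilde R-1\|\le b^2+\frac{b^2}4+\frac{b^4}{64}<\frac32b^2.
\]
The operator $Q:=1-(1-3b^2)\tilde R^*\tilde R$ belongs to $\cT$ and satisfies $\|Q-3b^2\|<\frac32b^2$. By Lemma \ref{lem:factor}, $Q=W^*W$ for an intertwiner $W:X\to\cL_{m+1}$, and $\|W\|\le3b$. As $\cL_{m+1}\perp\cK_m$,
\[
V':=\sqrt{1-3b^2}\,\tilde R+W
\]
is an isometric intertwiner. It satisfies $\|V'-R\|\le b^2/8+3b^2+3b\le5b$.

For $x\in F$ we have $Rx=aVx$, and hence $|V'x-Vx|\le6b|x|$. Next, $g_{j-1}=bRe_j+ag_j$ implies
\[
g_0=b\sum_{j=1}^na^{j-1}Re_j+a^ng_n.
\]
The vector $z:=x_0+\beta b\sum_{j=1}^na^{j-1}e_j$ therefore satisfies $|z|\le1$ and
\[
Rz-y=(a-1)Vx_0-\beta a^ng_n.
\]
So $|Rz-y|\le2b$ and $|V'z-y|\le7b$.

In the reciprocal case, $g_0$ has the parity of $y$. We choose all $e_j$ with this parity and all $Y_j$ even, which is possible because the $g_j$ inherit the parity. Then $\tilde R$ is even and $JQJ=Q$. So $W$, and with it $V'$, can be chosen even.
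\end{proof}

\begin{prop}\label{prop:unitary}
Let $V_1:X\to\cK_1$ be an isometric intertwiner, $F_1\subseteq X$ finite-dimensional and $\varepsilon>0$. Then there is a unitary intertwiner $V:X\to Z_\tau$ with $|Vx-V_1x|\le\varepsilon|x|$ for $x\in F_1$. In the reciprocal case, $V$ can be chosen even if $V_1$ is.
\end{prop}

\begin{proof}
Combine orthonormal bases of $\cK_0,\cL_1,\cL_2,\dots$ into an orthonormal basis of $Z_\tau$. In the reciprocal case, choose them to consist of eigenvectors of $\cJ$. Let $(y_m)_{m\ge1}$ be a sequence of basis vectors with $y_m\in\cK_m$ in which every basis vector occurs infinitely often. Let $(x_m)_{m\ge1}$ be total in $X$.

Given $V_m$ and $F_m$, apply Proposition \ref{prop:step} to $V_m,y_m,F_m$ and $2^{-m}\varepsilon$. Call the resulting objects $V_{m+1}$ and $z_m$, and put $F_{m+1}:=F_m+\lin\{x_m,z_m\}$. The isometries $V_m$ converge on the dense set $\bigcup_mF_m$. Hence they converge strongly to an isometric intertwiner $V$, and
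\[
|Vx-V_mx|\le2^{1-m}\varepsilon|x|\qquad(x\in F_m).
\]
In particular,
\[
|Vz_m-y_m|\le|Vz_m-V_{m+1}z_m|+|V_{m+1}z_m-y_m|\le2^{1-m}\varepsilon.
\]
So the closed range of $V$ contains every basis vector, and $V$ is unitary. If all $V_m$ are even, so is $V$.
\end{proof}

It remains to read off the boundary relation.

\begin{proof}[Proof of (ii)$\Rightarrow$(iii) and of (a), (b)]
Lemma \ref{lem:factor} with $Q=1$ gives an isometric intertwiner $V_1:X\to\cL_1$. Proposition \ref{prop:unitary} then gives a unitary intertwiner $V:X\to Z_\tau$. The operator $A:=V^*B_\tau V$ is linear and maximal monotone.

Let $x\in\dom(S)$. Then $Vx\in\dom(P)$ and $PVx=VSx\in Z_\tau$. Differentiating $T_\tau(t)^*Vx=\Pi_{Z_\tau}U(-t)Vx$ at $t=0$ yields $B_\tau^*Vx=-VSx$. Thus $-S\subseteq A^*$, and so $A\subseteq-S^*$. By Lemma \ref{lem:h}(a), $A=S_h$ with $h$ linear and maximal monotone. This proves (iii).

In the reciprocal case, $V_1$ and $V$ can be chosen even. Then $JAJ=V^*\cJ B_\tau\cJ V=A^*$, and (a) follows from Lemma \ref{lem:h}(b).

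For (b) it suffices to show that the inclusion $X\subseteq Z\subseteq\cK_1$ is an intertwiner, because it can then serve as $V_1$. Let $x\in\dom(S)$. The form $\ip{Bz}{z'}+\ip{z}{Bz'}$ on $\dom(B)$ is nonnegative and vanishes at $(x,x)$. By the Cauchy--Schwarz inequality, $x\in\dom(B^*)$ and $B^*x=-Bx=-Sx$. The function $\Theta(t):=\Pi_ZU(t)|_Z$ equals $T(t)$ for $t\ge0$ and $T(-t)^*$ for $t\le0$. Hence $\frac{d}{dt}\Theta(t)x=-\Theta(t)Sx$ on all of $\mathbb R$. It follows that
\[
U(t)x-x+\int_0^tU(s)Sx\,ds\in\cH_B
\]
is orthogonal to $U(r)Z$ for every $r\in\mathbb R$, and therefore vanishes. So $x\in\dom(P)$ and $Px=Sx$.
\end{proof}

\section{Applications}

\subsection{Spectra, decay and memory}

\begin{cor}\label{cor}
Assume the hypothesis, let $\Xi$ be a multiplier for $S$, and let $\tau\ge1000\|\Xi\|$.
\begin{enumerate}[(a)]
\item The spectra $\sigma(S_h)$ with $h$ linear and maximal monotone are exactly the closed subsets of $\{\Re\lambda\ge0\}$. If neither boundary data space is closed, the spectra with $h$ selfadjoint and maximal monotone are exactly those among them which are invariant under complex conjugation.
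\item For every contraction semigroup $T$ on a separable Hilbert space there is a linear maximal monotone $h$ with
\[
\|e^{-(t+2\tau)S_h}\|\le\|T(t)\|\le\|e^{-tS_h}\|\qquad(t\ge0).
\]
\item Let $B\supseteq S$ be linear and maximal monotone in a separable Hilbert space containing $X$ as a closed subspace. Then there are linear maximal monotone relations $h_k$ with $\sigma(S_{h_k})=\sigma(B)$ and
\[
\sup_{t\ge0}\bigl|\ip{y}{e^{-tS_{h_k}}x}-\ip{y}{e^{-tB}x}\bigr|\to0\qquad(k\to\infty;\ x,y\in X).
\]
\item Let $B$ be skew-selfadjoint in a separable Hilbert space and let $\gamma:\ell_2\to\ell_2$ be nonexpansive, possibly nonlinear. Let $\partial_\gamma$ be the derivative on the set of all $f\in H^1(-\tau,\tau;\ell_2)$ with $f(-\tau)=\gamma(f(\tau))$. Then $B\oplus\partial_\gamma$ is unitarily equivalent to $S_h$ for a maximal monotone $h$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) The conditions are necessary by maximal monotonicity and Lemma \ref{lem:h}(b). Given a closed set $\Sigma\subseteq\{\Re\lambda\ge0\}$, let $B$ be a diagonal operator whose entries form a countable dense subset of $\Sigma$, with $Z=\{0\}$ if $\Sigma=\emptyset$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:delay}. If $\Sigma$ is invariant under conjugation, use $B\oplus B^*$, which is reciprocal with respect to the exchange of the summands.

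(b) This follows from Theorem \ref{thm:main} and Lemma \ref{lem:delay}.

(c) By Theorem \ref{thm:main}(b) we find $h_k$ and unitaries $V_k$ with $S_{h_k}=V_k^*B_\tau V_k$ and $V_kx\to x$ for all $x\in X$. The difference in question equals $\ip{V_ky}{T_\tau(t)V_kx}-\ip{y}{T_\tau(t)x}$, and $\|T_\tau(t)\|\le1$.

(d) Here $\cH_B=Z$ and $Z_\tau=Z\oplus L_2(-\tau,\tau;\ell_2)$. A unitary intertwiner satisfies $S\subseteq V^*(B\oplus\partial|_{H_0^1})V$. Taking adjoints gives $V^*(B\oplus\partial_\gamma)V\subseteq-S^*$. The operator $\partial_\gamma$ is monotone by integration by parts. Solving $f+f'=g$ in its domain amounts to an equation $v=\gamma(e^{-2\tau}v+v_g)$ for $v=f(-\tau)$, where $v_g\in\ell_2$ depends only on $g$. This equation is solvable by the contraction principle. So $1+\partial_\gamma$ is onto, $\partial_\gamma$ is maximal monotone, and Lemma \ref{lem:h}(a) applies.
\end{proof}

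The operators in (c) describe passive boundary conditions with memory. An example is the transparent condition, where $B$ is the wave or Maxwell operator on the whole space. For $\gamma=1$, part (d) gives energy conserving boundary conditions for which the continuous part of the generator is prescribed arbitrarily, on the entire imaginary axis and with multiplicities. If in addition $Z=\{0\}$, all solutions are $2\tau$-periodic. For $Z=\{0\}$ and $\gamma=0$, all solutions in $X$ vanish after the time $2\tau$.

\subsection{The wave equation and Maxwell's equations}

Let $\Omega\subseteq\{p\in\mathbb R^n\,|\,|p|<\rho\}$ be open and nonempty. In both examples, $G_0$ and $D_0$ are the closures in $L_2(\Omega)$ of the respective differential operators on test functions.

\begin{thm}\label{thm:examples}
\begin{enumerate}[(a)]
\item Let $n\ge2$, $G=\grad$ and $D=\dive$. Then the hypothesis holds. The statements (i)--(iii) of Theorem \ref{thm:main} hold if and only if $\grad$ has closed range, that is,
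\[
\operatorname{dist}(u,\ker\grad)\le c_P|\grad u|\qquad(u\in H^1(\Omega))
\]
for some $c_P$. In this case one can take $\tau=1000\,(\rho+\frac{n-1}2c_P)$.
\item Let $n=3$, $G=\curl$ and $D=-\curl$. Then neither boundary data space is closed. The statements (i)--(iii) hold if and only if $\curl$ has closed range.
\end{enumerate}
Both ranges are closed if $\Omega$ is a bounded Lipschitz domain.
\end{thm}

\begin{proof}
Let $\zeta_j:=(\sqrt{1+j^2},\,\mathrm ij,0,\dots,0)$ and $\phi_j(p):=e^{\zeta_j\cdot p}$, so that $\Delta\phi_j=\phi_j$. Put $u_j:=\phi_j$ in (a) and $u_j:=(0,0,\phi_j)$ in (b). In both cases $DGu_j=u_j$ and $|Gu_j|=\sqrt{1+2j^2}\,|u_j|$. By the open mapping theorem, $\BD(G)$ is not closed in $E$. In (b) we also have $\BD(D)=\BD(G)$.

If $\Xi$ is a multiplier, then $|x|\le2\|\Xi\||Sx|$ on $\dom(S)$. So $S$ has closed range, and hence so have $D_0$ and $G=-D_0^*$.

Conversely, let $G$ have closed range. For a bounded real-valued Hermitian quadratic form $q(x)=\ip{x}{\Xi x}$ on $X$ and $x\in\dom(S)$, write
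\[
\dot q(x):=\tfrac{d}{ds}q(x+sSx)\big|_{s=0}=2\Re\ip{Sx}{\Xi x}.
\]
We need $q$ with $\dot q(x)\ge|x|^2$. We write $x=(u,w)$ and extend all fields by zero to $\mathbb R^n$. On $\dom(S)$, this extension commutes with $G$ and $D$. The integrations by parts over $\mathbb R^n$ below are justified by a cutoff at radius $r$. Its error is bounded by a multiple of $\int_{|p|>r}|v|^2$, where $v$ is the field in question, and so tends to zero.

(a) Here $X=L_2(\Omega)\oplus\ran G$. Let $w_g$ be the gradient part of $w$ in the Helmholtz decomposition of $L_2(\mathbb R^n)^n$. Let $\Lambda:\ran G\to(\ker G)^\perp$ be the inverse of $G$, so that $\|\Lambda\|\le c_P$. Put
\[
q_1(x):=\Re\int_\Omega\bar u\,(p\cdot w_g)\,dp,\qquad q_2(x):=\Re\ip{u}{\Lambda w}.
\]
For $x\in\dom(S)$ the field $w_g$ is curl-free with $\dive w_g=\dive w\in L_2$, so $w_g\in H^1(\mathbb R^n)^n$. Moreover $(\grad u)_g=\grad u$. Therefore
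\begin{align*}
\dot q_1(x)&=\Re\int\overline{\dive w_g}\,(p\cdot w_g)+\Re\int\bar u\,(p\cdot\grad u)
=\Bigl(\frac n2-1\Bigr)|w_g|^2-\frac n2|u|^2,\\
\dot q_2(x)&=\Re\ip{D_0w}{\Lambda w}+\Re\ip{u}{\Lambda Gu}\le-|w|^2+|u|^2.
\end{align*}
Since $|w_g|\le|w|$ and $n\ge2$, the form $q:=-2q_1-(n-1)q_2$ satisfies $\dot q(x)\ge|x|^2$. It also satisfies $|q(x)|\le(\rho+\frac{n-1}2c_P)|x|^2$.

(b) Write $u=u_s+u_g$ and $w=w_s+w_g$ for the decompositions into solenoidal and gradient parts in $L_2(\mathbb R^3)^3$, and let $x_g:=(u_g,w_g)$. The operator $S$ is injective with closed range, so it has a left inverse $\Lambda\in L(X)$. Put
\[
q_0(x):=\Re\ip{x_g}{(\Lambda x)_g},\qquad q_1(x):=\Re\int_{\mathbb R^3}p\cdot(\overline{u_s}\times w_s)\,dp.
\]
To see that $q_1$ is bounded, note that $\widehat{u_s}=\mu\hat u$ with a matrix function $\mu$ which is smooth off the origin and homogeneous of degree zero. By Hardy's inequality in $\mathbb R^3$,
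\[
\bigl\||p|u_s\bigr\|_{L_2}=\|\nabla(\mu\hat u)\|_{L_2}\le c\|\nabla\hat u\|_{L_2}\le c\rho|u|.
\]
Let $x\in\dom(S)$. Then $Sx=(-\curl w_s,\curl u_s)$ is solenoidal in both components, so $\dot q_0(x)=|x_g|^2$. Moreover $u_s,w_s\in H^1(\mathbb R^3)^3$. For a real field $v$ we have $v\times\curl v=\frac12\grad|v|^2-(v\cdot\nabla)v$. If $v\in H^1$ is solenoidal and $|p|v\in L_2$, integration by parts gives
\[
\int p\cdot(v\times\curl v)=-\frac32\int|v|^2+\int|v|^2=-\frac12\int|v|^2.
\]
Applying this to the real and imaginary parts of $u_s$ and $w_s$, we obtain $\dot q_1(x)=-\frac12(|u_s|^2+|w_s|^2)$. Hence $q:=q_0-2q_1$ satisfies $\dot q(x)=|x|^2$.

On a bounded Lipschitz domain, the ranges are closed by Rellich's theorem and by the Maxwell compactness property \cite{Pi}, respectively.
\end{proof}

By Remark \ref{rem:rec} and Theorem \ref{thm:main}(a), every Staffans--Weiss operator on separable spaces, equipped with delay lines, is thus realized by Maxwell's equations on a given bounded Lipschitz domain with a selfadjoint boundary relation. The wave equation behaves differently. This shows that the hypothesis alone does not suffice in Theorem \ref{thm:main}(a).

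\begin{prop}\label{prop:acoustic}
Let $\Omega$ be a bounded Lipschitz domain, $G=\grad$ and $D=\dive$. If $h$ is selfadjoint and maximal monotone, then $\ker(S_h-\mathrm i)$ is finite-dimensional. In particular, for the reciprocal operator $B=\operatorname{diag}(\mathrm i,-\mathrm i)$ on $\ell_2\oplus\ell_2$, no $B_\tau$ is unitarily equivalent to such an $S_h$.
\end{prop}

\begin{proof}
Let $x=(u,w)$ with $S_hx=\mathrm ix$, so that $\grad u=\mathrm iw$. By Lemma \ref{lem:h}(b), the number $\ip{Jx}{S_hx}=\mathrm i(|u|^2-|w|^2)$ is real. Hence $|\grad u|=|w|=|u|$. By Rellich's theorem, the first components of the elements of $\ker(S_h-\mathrm i)$ form a finite-dimensional space, and they determine the second components. Finally, $B$ is skew-selfadjoint and is therefore a direct summand of $B_\tau$.
\end{proof}

\end{document}
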